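\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Fast convergence rates for classification\\ without depth or feature learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Ohn and Kim proved that deep ReLU networks classify at fast rates under a piecewise smooth decision boundary, a smooth conditional class probability, or a margin condition. We show that all three rates are attained, adaptively and up to logarithmic factors, by a network with one hidden layer whose weights are never trained. The activation can be the sigmoid, tanh, softplus, SiLU or GELU. The boundary can have any H\"older exponent $\alpha>1$ and arbitrary corners. The main step is that one linear space, of dimension about $\xi^{-(d-1)/\alpha}$, reproduces the sign of every such classifier on $[0,1]^d$ outside a band of width $\xi$. The output weights in this construction have size $\exp(O(\log^2(1/\xi)))$. For large $\alpha$ we prove that this is sharp. Every one-hidden-layer network of comparable width needs such weights for an intersection of two paraboloids, whereas deep networks need only polynomial weights.

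\noindent Keywords: Classification, Depth, Excess risk, Fast convergence rate, Sign representation
\end{abstract}

\section{Introduction}

Piecewise smooth targets are a standard example of the advantage of deep neural networks (DNNs). \citet{pv} showed that deep ReLU networks approximate them optimally and that a minimal depth is needed for this. \citet{imaizumi} showed that DNNs estimate them at the minimax rate in regression, while linear estimators do not. \citet{kok} carried this theory over to classification. They obtained fast rates in three cases: a piecewise smooth boundary, a smooth conditional class probability, and a margin condition. They knew of no other estimator that handles all three. Later work has refined the rates \citep{hu,meyer}, proved lower bounds \citep{garcia}, and treated other losses and boundaries \citep{zsz24,kinn}. Its upper bounds again use networks with several trained layers.

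This leaves open whether depth is responsible for the rates. Depth separation theorems \citep{eldan,srv,safran} concern the values of a network, but a classifier uses only their sign. For a boundary that is a single graph $x_d=g(x_1,\dots,x_{d-1})$, the distinction is familiar: one expands $g$ in a basis and thresholds \citep{mammen,tvdg}. The class of \citet{kok} is much richer. Its members are unions of intersections of such sets, whose boundaries have different orientations and may cross or touch at unknown places. A DNN computes each boundary in its early layers and takes intersections and unions in later ones.

We prove that neither the later layers nor the training of the first one is needed. For the usual smooth activations we construct explicit hidden layers that depend only on the input dimension and a size parameter. Up to logarithmic factors, each is as accurate for every classifier in the class as a DNN with the same number of parameters (Theorem \ref{th:rep}). Fitting the output weights and choosing the size on held-out data gives one estimator with the rates of \citet{kok} in all three cases (Theorems \ref{th:sb}--\ref{th:mar}). It also adapts to an unknown manifold carrying the inputs (Theorem \ref{th:man}). The estimator is linear in fixed features but not in the labels, so the lower bounds for linear estimators do not apply to it.

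We then identify what depth does save. Our output weights have size $n^{O(\log n)}$, where $n$ is the sample size, whereas DNNs need only $n^{O(1)}$. Theorem \ref{th:low} shows that this cost is unavoidable in Theorem \ref{th:rep}, for every activation and every choice of the hidden layer.

Several tools are borrowed. Boolean combinations of signs are turned into polynomials by the method of \citet{brs}, which rests on \citet{newman}. \citet{kos} and \citet{ks} used that method to learn intersections of halfspaces. Applied to general feature spaces, it raises their dimension to a logarithmic power. We avoid this because, locally, all the boundaries are graphs over one hyperplane from a fixed finite list, and products preserve a spectrum that lies near a hyperplane. Approximation of smooth functions with a fixed hidden layer goes back to \citet{mhaskar} and \citet{petrushev}. Approximate sign representation by fixed features is studied in general by \citet{kms}. Our lower bound is a reduction to the sharp form, due to \citet{sherstov}, of a theorem of \citet{mp}. As in \citet{eldan}, it uses the fact that a narrow layer misses most directions.

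Section 2 introduces the estimator and the representation theorem. Section 3 gives the convergence rates, Section 4 treats the size of the weights, and Section 5 concludes. The proofs of the theorems are in the Appendix.

\subsection{Notations}

Let $d\ge2$ and $[N]=\{1,\dots,N\}$, and let $|\cdot|$ be the Euclidean norm. We write $\cH^{\alpha,r}(U)$ for the ball of radius $r$ in the H\"older space of order $\alpha$ on $U$. Its members have bounded derivatives up to order $\lceil\alpha\rceil-1$, and the highest ones are H\"older continuous with exponent $\alpha+1-\lceil\alpha\rceil$. The symbols $c,c_1,c_2,\dots$ and $\lesssim,\asymp$ involve constants that depend only on $d$, the activation, and the parameters and constants in the assumptions. The same holds for the phrases ``large enough'' and ``small enough''.

\section{Estimation of the classifier with a fixed hidden layer}

We observe independent copies $(X_i,Y_i)$, $i\in[n]$, of $(X,Y)\in[0,1]^d\times\{-1,1\}$. Let $P_X$ be the law of $X$, let $\eta(x)=\Pr(Y=1\mid X=x)$, and let $C^*$ be a Bayes classifier. The excess risk of a real function $f$ is
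$$\cE(f,C^*)=\Pr(\sign f(X)\ne Y)-\Pr(C^*(X)\ne Y),\qquad \sign 0=1.$$

We recall the class $\cC^{\alpha,r,K,T}$ of \citet{kok}. For $t\in[T]$ and $l\in[K]$, let $u_{tl}$ be a function of the form $x_j-g(x_{-j})$. Here $x_{-j}$ omits the $j$th coordinate, and both $j\in[d]$ and $g\in\cH^{\alpha,r}([0,1]^{d-1})$ may depend on $(t,l)$. The pieces
$$A_t=\{x\in[0,1]^d:u_{tl}(x)\ge0\text{ for all }l\in[K]\}$$
are disjoint. The classifier $C$ equals $1$ on their union and $-1$ elsewhere. Its band of width $\xi$ is
$$E_\xi=\bigcup_{t=1}^T\Big\{x\in A_t:\min_{l\in[K]}u_{tl}(x)\le\xi\Big\}.$$
We say that $f$ \textit{represents $C$ at scale $\xi$} if
\begin{equation}\label{eq:rep}
C(x)f(x)\ge1\qquad\text{for all }x\in[0,1]^d\setminus E_\xi .
\end{equation}
Proposition 4 of \citet{kok} achieves this with a ReLU network that has $O(\log(1/\xi))$ layers and $O(\xi^{-(d-1)/\alpha}\log(1/\xi))$ nonzero weights, each polynomially bounded in $1/\xi$.

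\subsection{Necessity of a smooth activation}

One hidden ReLU layer cannot match this in general. Suppose that $f$ has $N$ ReLU nodes and represents $\sign(x_1-x_2^2)$ at scale $\xi\le1/4$. Fix the other coordinates. The nodes cut the curve $x_1=x_2^2-\xi$, $x_2\in[1/2,1]$, into at most $2N+1$ arcs. On the convex hull of each arc, $f$ is affine and hence negative. One arc spans an interval of $x_2$ of length $s\ge1/(4N+2)$. At the midpoint of its chord, $x_1-x_2^2=s^2/4-\xi$, which must be at most $\xi$. Thus $N\gtrsim\xi^{-1/2}$, which is too large when $\alpha>2(d-1)$.

We therefore make the following assumption on the activation $\sigma$, writing $\hat\psi(\theta)=\int\psi(t)e^{-\ii\theta t}dt$.
\begin{itemize}
\item[(A)] The function $\sigma$ is Lipschitz. Some finite linear combination $\psi$ of translates of $\sigma$ satisfies $\hat\psi(0)\ne0$ and $|\psi(t)|+|\hat\psi(t)|\lesssim e^{-c|t|}$ on $\R$.
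\end{itemize}
For the sigmoid and tanh, take the first difference $\sigma(t+1)-\sigma(t)$. For softplus, SiLU and GELU, take the second difference. In each case $\psi$ has a nonzero integral and is holomorphic with exponential decay in a strip around $\R$, which gives (A).

\subsection{Learning the output layer}

For every integer $m\ge m_0(d,\sigma)$, Section \ref{sec:layer} defines a set $\cD_m$ of nodes $x\mapsto\sigma(w\cdot x+b)$. It depends only on $m$, $d$ and $\sigma$, and it satisfies
\begin{equation}\label{eq:size}
\#\cD_m\lesssim m\log^{3d+1}m,\qquad |w|+|b|\lesssim m .
\end{equation}
The next theorem is our main result.

\begin{theorem}\label{th:rep}
Assume \textup{(A)}, and let $\alpha>1$. For all large enough $m$ and every $C\in\cC^{\alpha,r,K,T}$, there is $f=\sum_{h\in\cD_m}a_hh$ with $\sum_h|a_h|\le\exp(c\log^2m)$ that represents $C$ at scale
$$\xi=m^{-\alpha/(d-1)}\log^{3\alpha}m.$$
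\end{theorem}

In terms of $\xi$, the number of nodes is $O(\xi^{-(d-1)/\alpha}\log^{6d}(1/\xi))$. No linear space has a better exponent. Indeed, disjoint bumps of height $4\xi$ and width of order $\xi^{1/\alpha}$ can label an order of $\xi^{-(d-1)/\alpha}$ points arbitrarily while keeping them outside $E_\xi$.

The function in Theorem \ref{th:rep} has a very large range, so we truncate it inside the loss. Let $\bar f=\max\{-1,\min\{1,f\}\}$, let $\phi(z)=(1-z)_+$ be the hinge loss, and put
$$\cF_m=\Big\{\sum_{h\in\cD_m}a_hh:\ \sum_h|a_h|\le\exp(\log^3m)\Big\}.$$
For each power of two $m\in[m_0,n]$, minimize $\sum_{i\le n/2}\phi(Y_i\bar f(X_i))$ over $f\in\cF_m$. Among these minimizers, let $\hat f_n$ be one with the smallest value of $\sum_{i>n/2}\phi(Y_i\bar f(X_i))$. The classifier $\sign\hat f_n$ has one hidden layer, and its definition involves no parameter of the true model.

\section{Fast convergence rates with a fixed hidden layer}

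In this section we assume (A) and the noise condition of \citet{mammen} and \citet{tsybakov}.
\begin{itemize}
\item[(N)] For some $q\in[0,\infty]$, we have $\Pr(|2\eta(X)-1|\le t)\le ct^q$ for all $t>0$. For $q=\infty$, this means that $|2\eta(X)-1|\ge c>0$ almost surely.
\end{itemize}
All bounds are uniform over the distributions that satisfy the stated assumptions.

\subsection{Case 1: Smooth boundary}

\begin{theorem}\label{th:sb}
Let $C^*\in\cC^{\alpha,r,K,T}$ with $\alpha>1$, and let $P_X$ have a bounded density. Then
$$\E\big[\cE(\hat f_n,C^*)\big]\lesssim\Big(\frac{\log^{6d+4}n}{n}\Big)^{\frac{\alpha(q+1)}{\alpha(q+2)+(d-1)(q+1)}}.$$
\end{theorem}

The exponent is that of Theorem 1 of \citet{kok}. For $q=\infty$ it agrees with the minimax lower bound of \citet{tsybakov}.

\subsection{Case 2: Smooth conditional class probability}

\begin{theorem}\label{th:scp}
Let $\eta\in\cH^{\beta,r}([0,1]^d)$ with $\beta>0$. Then
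$$\E\big[\cE(\hat f_n,C^*)\big]\lesssim\Big(\frac{\log^{6d+4}n}{n}\Big)^{\frac{\beta(q+1)}{\beta(q+2)+d}}.$$
\end{theorem}

This is the exponent of Theorem 2 of \citet{kok} and of the lower bound of \citet{audibert}. The approximation needed here is classical. We include the case to show that the same estimator covers it.

\subsection{Case 3: Margin condition}

Let $E_\xi$ be the band of $C^*$. We assume that it carries little risk.
\begin{itemize}
\item[(M)] For some $\gamma\in(0,\infty)$, we have $\int_{E_\xi}|2\eta-1|\,dP_X\le c\xi^\gamma$ for all $\xi>0$.
\end{itemize}
\citet{kok} state their margin condition with the distance to the boundary, and they use it through the bound $P_X(E_\xi)\lesssim\xi^\gamma$. The factor $|2\eta-1|$, taken from the margin-noise condition of \citet{sc}, makes (M) weaker than that bound.

\begin{theorem}\label{th:mar}
Let $C^*\in\cC^{\alpha,r,K,T}$ with $\alpha>1$, and assume \textup{(M)}. Then
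$$\E\big[\cE(\hat f_n,C^*)\big]\lesssim\Big(\frac{\log^{6d+4}n}{n}\Big)^{\frac{\alpha(q+1)}{\alpha(q+2)+(d-1)(q+1)/\gamma}}.$$
\end{theorem}

The exponent is that of Theorem 3 of \citet{kok}. Suppose that $0<q<\infty$, that the density is bounded, and that $|2\eta-1|\lesssim\xi^{1/q}$ on $E_\xi$. Then $\gamma=1+1/q$, and the exponent becomes the minimax exponent $\alpha(q+1)/\{\alpha(q+2)+(d-1)q\}$ of \citet{tsybakov}. \citet{hu} and \citet{meyer} reach it with DNNs under assumptions of this kind.

\subsection{Remarks regarding inputs on a manifold}

Let $2\le k\le d$. We call a set $\cM\subset[0,1]^d$ and functions $u_1,\dots,u_L$ on $\R^d$ a \textit{regular system of dimension $k$} if every $x_0\in\cM$ has a map $\Psi:[-1,1]^k\to\R^d$ with the following properties.
\begin{itemize}
\item[(R1)] $\Psi(0)=x_0$, and the Jacobian $D\Psi(0)$ has orthonormal columns. Every $x\in\cM$ with $|x-x_0|\le1/r$ equals $\Psi(y)$ for some $y$ with $|y|\le r|x-x_0|$.
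\item[(R2)] The coordinates of $\Psi$ and all $u_j\circ\Psi$ belong to $\cH^{\alpha,r}([-1,1]^k)$.
\item[(R3)] $|u_j(x_0)|+|\nabla(u_j\circ\Psi)(0)|\ge1/r$ for all $j$.
\end{itemize}
Thus each surface $\{u_j=0\}$ is transversal to $\cM$. Nothing is assumed about how the surfaces meet one another. Extend the H\"older functions defining $\cC^{\alpha,r,K,T}$ to $\R^{d-1}$, with a larger $r$. Then $[0,1]^d$ and the $u_{tl}$ always form a regular system of dimension $d$, with $\Psi(y)=x_0+y$.

\begin{theorem}\label{th:man}
In Theorem \ref{th:mar}, suppose also that $P_X(\cM)=1$, where $\cM$ and the $u_{tl}$ form a regular system of dimension $k$. Then the bound holds with $k-1$ in place of $d-1$.
\end{theorem}

\subsection{Remarks regarding convex training}

Truncation makes the training problem nonconvex, as it is for DNNs. For noiseless labels it can be dropped, at some cost in the exponent. Minimize the ordinary hinge loss of the whole sample over the span of $\cD_m$, which is a linear program. Let $\tilde f_n$ be a minimizer for the first power of two $m\ge m_0$ at which the minimum is zero.

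\begin{theorem}\label{th:lp}
In Theorem \ref{th:mar}, suppose also that $Y=C^*(X)$. For $\delta\in(0,1/2)$, with probability at least $1-\delta$, the function $\tilde f_n$ exists and
$$\cE(\tilde f_n,C^*)\lesssim\frac1n\Big(\frac n\delta\Big)^{\frac{d-1}{\alpha\gamma}}\log^{6d+2}\frac n\delta .$$
\end{theorem}

A convex method with fixed features therefore approaches the rate $1/n$ as $\alpha\gamma$ grows, even with corners and with inputs arbitrarily close to the boundary.

\section{Use of large weights}

We now show that the weight bound in Theorem \ref{th:rep} cannot be improved by training the hidden layer or changing the activation. Let $d\ge4$ and $p=\lfloor d/2\rfloor-1$. Write the first $2p+2$ coordinates of $x$ as $(x_1,x_2,y,z)$ with $y,z\in[0,1]^p$. Let $C_0(x)=1$ if
$$x_1\ge\frac14+\frac{|y|^2}{2p}\quad\text{and}\quad x_2\ge\frac14+\frac{|z|^2}{2p},$$
and let $C_0(x)=-1$ otherwise. Then $C_0\in\cC^{\alpha,2,2,1}$ for every $\alpha>1$.

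\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,1)$ and $0<\xi\le\xi_0(d,\epsilon)$. Suppose that $f(x)=\sum_{i=1}^Nh_i(w_i\cdot x)$, with arbitrary Borel functions $h_i$ and vectors $w_i$, represents $C_0$ at scale $\xi$. If $N\le\xi^{-(1-\epsilon)p/2}$, then
$$\sum_{i=1}^N\sup_{x\in[0,1]^d}|h_i(w_i\cdot x)|\ge\exp\big(c\epsilon^2\log^2(1/\xi)\big).$$
\end{theorem}

For a Lipschitz activation and parameters bounded by $W\ge1$, the left side is $O(NW^2)$. Let $\alpha>2(d-1)/p$, a threshold that tends to $4$ as $d$ grows, and assume (A). Consider the one-hidden-layer networks that have the width in Theorem \ref{th:rep} and represent $C_0$ at scale $\xi$. By Theorems \ref{th:rep} and \ref{th:low}, the smallest possible $W$ satisfies
$$\log W\asymp\log^2(1/\xi).$$
For DNNs of the same size, $\log W\lesssim\log(1/\xi)$ suffices.

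\section{Concluding Remarks}

In the three models considered here, the exponents of \citet{kok} do not distinguish DNNs from linear classifiers on well chosen fixed features. The difference shows up in the size of the weights needed at curved corners.

Our results have limits. The logarithmic factors grow with $d$, so the comparison is for fixed $d$ and large $n$. For $\alpha\le1$, differently oriented boundaries need not be graphs over a common hyperplane, and we do not know whether Theorem \ref{th:rep} holds. Theorem \ref{th:low} concerns the uniform property (\ref{eq:rep}) and is not a lower bound on the excess risk. Finally, we make no claim about compositional models such as those of \citet{zsz25}.

\appendix
\section{Appendix}

\subsection{Construction of the hidden layer}\label{sec:layer}

\begin{lemma}\label{lem:net}
Assume \textup{(A)}. Let $R$ be a rotation of $\R^d$, let $k\in[d]$, let $J$ be a large enough integer, and let $J\le M\le e^J$. There is a set $\cD(R,k,M,J)$ of $O(M^kJ^{d-k+1})$ nodes, with $|w|+|b|\lesssim M$, that has the following property. For every $\omega\in[-M,M]^k\times[-J,J]^{d-k}$, the function $e^{\ii\omega\cdot Rx}$ is within $e^{-J}$ on $[0,1]^d$ of a complex linear combination of these nodes whose coefficients have absolute sum at most $e^{cJ}$.
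\end{lemma}

\begin{proof}
Put $z=Rx$, so that $|z|\le\sqrt d$. We first reduce the number of directions. Let $\lambda$ be the smallest of $J,2J,4J,\dots$ with $\max_j|\omega_j|\le\lambda$. Let $l$ be an index attaining this maximum, and write $\omega=\omega_lt$ with $t\in[-1,1]^d$ and $t_l=1$. If $\lambda>J$, then $l\le k$ and $|t_j|\le2J/\lambda$ for $j>k$.

Let $h=1/(4\sqrt d\lambda)$. For each $j\ne l$, choose $J$ consecutive points of $h\mathbb Z$ whose range contains $t_j$, and interpolate $s\mapsto e^{\ii\omega_lsz_j}$ at these points. The $i$th smallest distance from $t_j$ to them is at most $h\max\{1,i-1\}$. Hence the interpolation error at $t_j$ is at most $(\lambda\sqrt dh)^J=4^{-J}$. Also, the Lagrange weights at $t_j$ have absolute sum at most $\sum_i\binom{J-1}{i}\le2^J$. Multiplying the $d-1$ formulas gives
\begin{equation}\label{eq:dir}
\Big|e^{\ii\omega\cdot z}-\sum_\tau c_\tau e^{\ii\omega_l\tau\cdot z}\Big|\le(1+4^{-J})^{d-1}-1\le\frac{e^{-J}}2,\qquad\sum_\tau|c_\tau|\le2^{dJ}.
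\end{equation}
Here $\tau_l=1$, and the other coordinates of $\tau$ lie in $h\mathbb Z\cap[-2,2]$. Moreover, $|\tau_j|\le3J/\lambda$ for $j>k$. For a given $\lambda$, only $O(\lambda^{k-1}J^{d-k})$ vectors $\tau$ can occur as $\omega$ varies.

Next we treat one direction. Choose $\theta_0>0$ such that $|\hat\psi|\ge|\hat\psi(0)|/2$ on $[-\theta_0,\theta_0]$. Put $\theta=\theta_0\omega_l/\lambda$ and $s=\lambda\tau\cdot z/\theta_0$, so that $|s|\le2d\lambda/\theta_0$. Let $\Delta=1/(AJ)$ for a large constant $A$. By Poisson summation,
$$\Delta\sum_{i\in\mathbb Z}e^{\ii\theta i\Delta}\psi(s-i\Delta)=\sum_{i\in\mathbb Z}\hat\psi(\theta+2\pi i/\Delta)\,e^{\ii(\theta+2\pi i/\Delta)s}.$$
By (A), the terms with $i\ne0$ on the right sum to $O(e^{-cAJ})$. So do the terms with $|i\Delta|>2d\lambda/\theta_0+AJ$ on the left. Drop these terms and divide by $\hat\psi(\theta)$. For large $A$, this approximates $e^{\ii\theta s}=e^{\ii\omega_l\tau\cdot z}$ within $2^{-dJ-1}e^{-J}$. The approximation uses $O(\lambda J)$ nodes that depend only on $(R,\lambda,\tau)$, and its coefficients have absolute sum $O(\lambda)$.

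Substitute this into (\ref{eq:dir}). Summing $O(\lambda^kJ^{d-k+1})$ over the values $\lambda<2M$ gives the number of nodes.
\end{proof}

Fix a dense sequence $R_1,R_2,\dots$ of rotations, with $R_1$ the identity. We define $\cD_m$ as the union of the sets
$$\cD(R_i,k,m^{1/k},J)$$
over $i\le\log m$, $k\in[d]$, and powers of two $J\in[\log m,\log^3m]$. For $m\ge m_0(d,\sigma)$, Lemma \ref{lem:net} applies to all these sets and gives (\ref{eq:size}).

\subsection{Local form of the boundaries}

\begin{lemma}\label{lem:loc}
Let $\cM,u_1,\dots,u_L$ be a regular system of dimension $k$ with $\alpha>1$. There are constants $\rho,\kappa\in(0,1)$, $c$ and $I$ such that every $x_0\in\cM$ has an index $i\le I$ with the following property. Put $z=R_i(x-x_0)$ and $z'=(z_1,\dots,z_{k-1})$. For each $j$, one of the following holds on $\{x\in\cM:|x-x_0|\le\rho\}$.
\begin{itemize}
\item[(a)] The function $u_j$ is nonzero and has constant sign.
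\item[(b)] We have $u_j(x)=\varepsilon_ja_j(x)\{\sin z_k-G_j(z')\}$, where $\varepsilon_j=\pm1$ and $0<a_j\le1/\kappa$. The function $G_j\in\cH^{\alpha,c}(\R^{k-1})$ is $2\pi$-periodic in each variable, and $|G_j|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V$ be the range of $D\Psi(0)$. Call $j$ active if $|\nabla(u_j\circ\Psi)(0)|\ge1/(2r)$. For an active $j$, let $V_j$ be the image under $D\Psi(0)$ of the orthogonal complement of this gradient. For other $j$, let $V_j$ be any subspace of dimension $k-1$.

Call a rotation good if its first $k$ rows are injective on $V$ and its first $k-1$ rows are injective on each $V_j$. The good rotations form an open set of full Haar measure, so some $R_i$ is good. The tuples $(V,V_1,\dots,V_L)$ lie in a compact product of Grassmannians. Hence there are $I$ and $\kappa_0>0$, depending only on $d,k,L$, such that for some $i\le I$ all these restrictions have singular values at least $\kappa_0$.

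By the inverse function theorem, $(z_1,\dots,z_k)$ can replace $y$ as the parameter of $\Psi$ on a neighborhood of $0$ of fixed size. Let $\tilde u_j$ be $u_j\circ\Psi$ in this parameter. Its H\"older norm is bounded by a constant.

Let $j$ be active. The derivative of $y\mapsto(z_1,\dots,z_k)$ at $0$ is a contraction, so $|\nabla\tilde u_j(0)|\ge1/(2r)$. The hyperplane orthogonal to $\nabla\tilde u_j(0)$ is the image of $V_j$, and it projects onto the variables $z'$ with singular values at least $\kappa_0$. Therefore $|\partial_k\tilde u_j(0)|\ge\kappa_0/(2r)$. Since $\alpha>1$, there is a constant $h\in(0,1)$ such that $|\partial_k\tilde u_j|\ge\kappa_0/(4r)$ on $[-h,h]^k$.

Take a small enough constant $\theta\le\min\{h,1/(2r)\}$. If $|u_j(x_0)|>\theta$, then (a) holds for small $\rho$, by (R1) and (R2). Otherwise $j$ is active by (R3), and $|\tilde u_j(z',0)|\lesssim\theta$ for $|z'|\le\theta$. For such $z'$, the function $\tilde u_j(z',\cdot)$ has exactly one zero $g_j(z')$ in $(-h,h)$. The implicit function theorem bounds the H\"older norm of $g_j$.

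Multiply $\sin g_j$ by a smooth cutoff with values in $[0,1]$ that equals $1$ for $|z'|\le\theta/2$ and is supported in $|z'|<\theta$. Let $G_j$ be the periodic extension of the product. For small $\rho$, the mean value theorem for $\tilde u_j(z',\cdot)$ and for the sine on $[-1,1]$ gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{th:rep}}

We prove a statement for every Boolean function $B:\{-1,1\}^L\to\{-1,1\}$. Call $s\in\{-1,1\}^L$ \textit{compatible} with $x$ at scale $\xi$ if $s_j=-1$ whenever $u_j(x)<0$, and $s_j=1$ whenever $u_j(x)>\xi$. We say that $x$ \textit{has label} $b$ if $B(s)=b$ for all compatible $s$.

\begin{proposition}\label{prop:rep}
Assume \textup{(A)}, and let $\cM,u_1,\dots,u_L$ be a regular system of dimension $k$ with $\alpha>1$. Let $m$ be large enough, and put $\xi=m^{-\alpha/(k-1)}\log^{3\alpha}m$. For every $B$, there is $f=\sum_{h\in\cD_m}a_hh$ with $\sum_h|a_h|\le\exp(c\log^2m)$ such that $bf(x)\ge1$ whenever $x\in\cM$ has label $b$ at scale $\xi$.
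\end{proposition}

\begin{proof}
Put $\Lambda=\log m$ and $M=m^{1/(k-1)}$. For a finite sum $g=\sum_\omega c_\omega e^{\ii\omega\cdot z}$, let $\|g\|_*=\sum_\omega|c_\omega|$. This norm is submultiplicative and bounds $\sup|g|$. In Steps 1--3 we fix $x_0\in\cM$ and use the coordinates of Lemma \ref{lem:loc}.

\textit{Step 1: single boundaries.} In case (a), let $v_j$ be the constant sign of $u_j$. In case (b), Jackson's theorem gives a real trigonometric polynomial $T_j(z')$, of degree at most $M/\Lambda^2$ in each variable, with $\|T_j-G_j\|_\infty\lesssim(M/\Lambda^2)^{-\alpha}$. For large $m$ this error is at most $\kappa\xi/4$. Put
$$v_j=\tfrac14\big[\varepsilon_j\{\sin z_k-T_j(z')\}-\kappa\xi/2\big],\qquad\delta=\kappa\xi/16.$$
In both cases $|v_j|\le1$ everywhere and $\|v_j\|_*\lesssim m$. For $x\in\cM$ with $|x-x_0|\le\rho$,
\begin{equation}\label{eq:v}
u_j(x)<0\ \Rightarrow\ v_j\le-\delta,\qquad u_j(x)>\xi\ \Rightarrow\ v_j\ge\delta.
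\end{equation}

\textit{Step 2: the Boolean combination.} This step follows \citet{brs}. Let $\ell=\lceil\log_2(1/\delta)\rceil\lesssim\Lambda$ and
$$P(t)=\prod_{i=0}^{\ell}(t+2^{-i})^{2L},\qquad Q(t)=P(t)+P(-t).$$
Then $P\ge0$ and $Q(t)\ge P(|t|)\ge2^{-L\ell(\ell+1)}$. For $t\in[\delta,1]$, all the ratios $|2^{-i}-t|/(2^{-i}+t)$ are at most $1$. One index satisfies $2^{-i}\le t\le2^{1-i}$, and its ratio is at most $1/3$. Thus $P(-t)\le9^{-L}P(t)$. Define
$$\Phi=\sum_{s\in\{-1,1\}^L}B(s)\prod_{j=1}^LP(s_jv_j)=\E[B(S)]\prod_{j=1}^LQ(v_j),$$
where the $S_j$ are independent signs with $\Pr(S_j=\pm1)=P(\pm v_j)/Q(v_j)$.

Suppose that $x\in\cM$ has label $b$ and $|x-x_0|\le\rho$. By (\ref{eq:v}), $S$ is compatible with $x$ except with probability $L9^{-L}\le1/9$. Hence $b\,\E[B(S)]\ge7/9$. Since $P$ has degree $O(\Lambda)$ and $\|v_j\|_*\lesssim m$, there is $c_1$ such that
\begin{equation}\label{eq:Phi}
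b\,\Phi(x)\ge e^{-c_1\Lambda^2},\qquad\|\Phi\|_*\le e^{c_1\Lambda^2}.
\end{equation}
The frequencies of $\Phi$ are $O(M/\Lambda)$ in the variables $z'$ and $O(\Lambda)$ in the others.

\textit{Step 3: localization.} Let $G(z)=\prod_{j=1}^d\cos^2(z_j/\sqrt d)$, so that $\|G\|_*=1$. Define $\mu\in(0,1)$ by $\mu^2=\max\{G(z):\rho\le|z|\le\sqrt d\}$. Choose a constant $\rho'\in(0,\rho)$ such that $G\ge\mu$ for $|z|\le\rho'$. For a positive integer $D$, the function $\chi=(G/\mu)^D$ is nonnegative and satisfies
$$\chi\ge1\ \text{ for }|z|\le\rho',\qquad\chi\le\mu^D\ \text{ for }\rho\le|z|\le\sqrt d,\qquad\|\chi\|_*\le\mu^{-D}.$$
Its frequencies are at most $2D$ in each variable.

\textit{Step 4: gluing.} Let $x_0$ run through a maximal $\rho'$-separated subset of $\cM$. This subset has at most $c_2$ points. Define
$$F=4e^{c_1\Lambda^2}\sum_{x_0}\chi_{x_0}\Phi_{x_0},$$
and choose $D\asymp\Lambda^2$ such that $c_2\mu^De^{2c_1\Lambda^2}\le1/2$. Let $x\in\cM$ have label $b$. By (\ref{eq:Phi}), the terms of $bF(x)$ with $|x-x_0|\le\rho$ are nonnegative. One of them has $|x-x_0|\le\rho'$ and is at least $4$. The remaining terms have absolute sum at most $2$. Therefore $bF(x)\ge2$.

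\textit{Step 5: passage to the network.} The function $F$ is a combination of exponentials $e^{\ii\omega\cdot R_ix}$ with $i\le I$, and its coefficients have absolute sum at most $e^{c_3\Lambda^2}$. The first $k-1$ coordinates of each $\omega$ are $O(M/\Lambda+\Lambda^2)$, and the others are $O(\Lambda^2)$. Choose a power of two $J\asymp\Lambda^2$ that exceeds both $c_3\Lambda^2$ and the latter bound. For large $m$, every $\omega$ lies in $[-M,M]^{k-1}\times[-J,J]^{d-k+1}$, and $\cD(R_i,k-1,M,J)\subset\cD_m$.

Replace each exponential by its approximation from Lemma \ref{lem:net}, and let $f$ be the real part of the result. Then $|f-F|\le1$ on $[0,1]^d$, and the output weights have absolute sum at most $e^{c_3\Lambda^2+cJ}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rep}]
Apply Proposition \ref{prop:rep} to $\cM=[0,1]^d$ and the $L=KT$ functions $u_{tl}$. Let $B(s)=1$ exactly when some $t$ has $s_{tl}=1$ for all $l$. If $C(x)=-1$, then every $t$ has an $l$ with $u_{tl}(x)<0$, so $x$ has label $-1$. If $C(x)=1$ and $x\notin E_\xi$, then some $t$ has $u_{tl}(x)>\xi$ for all $l$, so $x$ has label $1$.
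\end{proof}

\subsection{Generic convergence rate}

For $g:[0,1]^d\to[-1,1]$, we have $\phi(Yg(X))=1-Yg(X)$. The excess hinge risk of $g$ is therefore
$$\cE_\phi(g)=\int|2\eta-1|\,|g-C^*|\,dP_X\ge\cE(g,C^*).$$
Put $\vartheta=(q+1)/(q+2)$. The next lemma is standard; compare Theorem 6 of \citet{kok}.

\begin{lemma}\label{lem:erm}
Assume \textup{(N)}. Let $\cG$ be a class of functions with values in $[-1,1]$. Suppose that it has a $1/n$-net in the supremum norm with at most $e^H$ elements, where $H\ge1$. If $\hat g$ minimizes the hinge loss of $n$ observations over $\cG$, then
$$\E[\cE_\phi(\hat g)]\le3\inf_{g\in\cG}\cE_\phi(g)+c(H/n)^\vartheta.$$
\end{lemma}

\begin{proof}
We may assume $H\le n$. Let $Z_g=Y\{C^*(X)-g(X)\}$, with sample mean $\bar Z_g$. Then $|Z_g|\le2$ and $\E Z_g=\cE_\phi(g)$. For every $t>0$,
$$\E Z_g^2\le2\E|g(X)-C^*(X)|\le2\cE_\phi(g)/t+4\Pr(|2\eta(X)-1|\le t).$$
By (N), optimizing over $t$ gives $\E Z_g^2\lesssim\cE_\phi(g)^{q/(q+1)}$. Apply Bernstein's inequality on the net, followed by Young's inequality. With $v=(H+t)/n$, we obtain with probability at least $1-2e^{-t}$ that
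$$|\bar Z_g-\cE_\phi(g)|\le\tfrac12\cE_\phi(g)+c(v^\vartheta+v)\qquad\text{for all }g\in\cG.$$
Since $\hat g$ minimizes $\bar Z_g$, this implies $\cE_\phi(\hat g)\le3\inf_g\cE_\phi(g)+4c(v^\vartheta+v)$. Integrating over $t$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{th:sb}--\ref{th:man}}

By (\ref{eq:size}), each node of $\cD_m$ is $O(m)$ on $[0,1]^d$. Covering the ball of output weights shows that $\{\bar f:f\in\cF_m\}$ has a $1/n$-net with $H\lesssim m\log^{3d+4}n$ when $m\le n$. Apply Lemma \ref{lem:erm} to this class on the first half of the sample. Then apply it conditionally, on the second half, to the $O(\log n)$ candidates. For every power of two $m\in[m_0,n]$, we get
\begin{equation}\label{eq:oracle}
\E[\cE(\hat f_n,C^*)]\lesssim\inf_{f\in\cF_m}\cE_\phi(\bar f)+\Big(\frac{m\log^{3d+4}n}{n}\Big)^{\vartheta}.
\end{equation}
We show in each case that, for an exponent $a$ and all large enough $m$,
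\begin{equation}\label{eq:approx}
\inf_{f\in\cF_m}\cE_\phi(\bar f)\lesssim(m/\log^{3d}m)^{-a}.
\end{equation}

\textit{Theorems \ref{th:mar} and \ref{th:man}.} Take $k=d$ for Theorem \ref{th:mar}. Use Proposition \ref{prop:rep} with the function $B$ from the proof of Theorem \ref{th:rep}. It gives $f\in\cF_m$ with $\bar f=C^*$ on $\cM\setminus E_\xi$. By (M), $\cE_\phi(\bar f)\lesssim\xi^\gamma$. Thus (\ref{eq:approx}) holds with $a=\alpha\gamma/(k-1)$.

\textit{Theorem \ref{th:sb}.} The set $E_\xi$ has Lebesgue measure at most $KT\xi$, so (M) holds with $\gamma=1$.

\textit{Theorem \ref{th:scp}.} Extend $2\eta-1$ to a $2\pi$-periodic H\"older function. By Jackson's theorem, it is within $O(m^{-\beta/d})$ of a trigonometric polynomial of degree at most $m^{1/d}$ in each variable. The coefficients of this polynomial have absolute sum $O(m)$. Apply Lemma \ref{lem:net} with $R=R_1$, $k=d$ and a power of two $J\asymp\log^2m$. We obtain a real $g$ in the span of $\cD_m$ with $|g-(2\eta-1)|\le t$, where $t=cm^{-\beta/d}$. For large $m$, the function $f=g/t$ belongs to $\cF_m$, and $\bar f=C^*$ wherever $|2\eta-1|>2t$. By (N), $\cE_\phi(\bar f)\lesssim t^{q+1}$. Thus (\ref{eq:approx}) holds with $a=\beta(q+1)/d$. If $q=\infty$, the error is zero for large $m$, and we put $a=\infty$.

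Finally, let $n'=n/\log^{6d+4}n$, and choose a power of two $m\asymp(n')^{\vartheta/(a+\vartheta)}\log^{3d}n$. Both terms in (\ref{eq:oracle}) are then $O((n')^{-1/(1/a+1/\vartheta)})$. Substituting the values of $a$ gives the four bounds. \qed

\subsection{Proof of Theorem \ref{th:lp}}

Here $|2\eta-1|=1$, so (M) gives $P_X(E_\xi)\le c\xi^\gamma$. Choose a power of two
$$m\asymp(n/\delta)^{(d-1)/(\alpha\gamma)}\log^{3d}(n/\delta)$$
so large that Theorem \ref{th:rep} applies and its scale satisfies $c\xi^\gamma\le\delta/(2n)$. With probability at least $1-\delta/2$, no $X_i$ lies in $E_\xi$. The function from Theorem \ref{th:rep} then has zero hinge loss, so the procedure stops no later than $m$.

The signs of an $N$-dimensional linear space have VC dimension at most $N$. By \citet{behw}, with probability at least $1-\delta'$, every such classifier that fits the sample has error $O(\{N\log n+\log(1/\delta')\}/n)$. Apply this to the span of $\cD_{m'}$ for every power of two $m'\in[m_0,m]$, with $\delta'=\delta/(2\log_2m)$. The result follows from (\ref{eq:size}). \qed

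\subsection{Proof of Theorem \ref{th:low}}

For $t\in\R^2$, let $A(t)=1$ if $t_1,t_2>0$, and let $A(t)=-1$ otherwise. We use the following bound on the threshold degree of an intersection of two majorities.

\begin{lemma}[\citealp{sherstov}]\label{lem:sh}
There is an absolute constant $c_0>0$ such that the following holds for all large odd $\ell$. If a real polynomial $Q$ satisfies $A(\sum_js_j,\sum_js'_j)\,Q(s,s')>0$ for all $s,s'\in\{-1,1\}^\ell$, then $\deg Q\ge c_0\log\ell$.
\end{lemma}

We average $f$ over a small patch of the corner of $C_0$. The average keeps the sign pattern $A$. For a well chosen patch, it is also close to a polynomial of low degree.

\begin{proof}[Proof of Theorem \ref{th:low}]
Let $S$ be the sum in the statement, and put $\Lambda=\log(1/\xi)$. We may assume $S\le e^{\Lambda^2}$. Truncating the $h_i$ without changing $f$ on $[0,1]^d$, we may also assume $\sum_i\sup_\R|h_i|=S$. If $d$ is odd, fix the last coordinate at $0$. For $t\in\R^2$, put
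$$x(t,y,z)=\Big(t_1+\frac14+\frac{|y|^2}{2p},\ t_2+\frac14+\frac{|z|^2}{2p},\ y,\ z\Big).$$

\textit{Step 1: the average.} Let $a_i$ and $b_i$ be the components of $w_i$ that multiply $x_1$ and $y$. If $a_i\ne0$, then at the point $x(t,y,z)$,
\begin{equation}\label{eq:square}
a_ix_1+b_i\cdot y=\frac{a_i}{2p}\big(2pt_1+|y-y_i|^2\big)+\text{const},\qquad y_i=-pb_i/a_i.
\end{equation}
Let $\rho=\xi^{(1-\epsilon)/2}/5$. Since $N(2\rho)^p<2^{-p}$, some $y_0\in[1/4,3/4]^p$ is at distance at least $\rho$ from all the $y_i$. Choose $z_0$ in the same way for the variables $(x_2,z)$.

Put $s=\rho/\Lambda^2$. Let $U$ and $V$ be independent Gaussian vectors with means $y_0$ and $z_0$ and covariance $s^2I_p$. Define $F(t)=\E f(x(t,U,V))$. For small $\xi$, both vectors lie in $[0,1]^p$ except with probability $e^{-\Lambda^3}$. By (\ref{eq:rep}),
\begin{equation}\label{eq:Fsign}
A(t)F(t)\ge1-(1+S)e^{-\Lambda^3}\ge\tfrac34\qquad\text{if }\xi<|t_1|,|t_2|\le\tfrac14.
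\end{equation}

\textit{Step 2: holomorphic approximation.} Let $R_0=s\rho/(4p)$. We claim that each $i$ has a family of complex measures $\nu_i^{t_1}$ on $\R$, holomorphic in $|t_1|<R_0$, with two properties. Its total variation is at most $4$. For real $t_1$, it is the law of $a_ix_1+b_i\cdot U$ restricted to an event of probability at least $1-e^{-\Lambda^3}$.

If $a_i=0$, this law does not depend on $t_1$, and the claim is clear. Otherwise, let $D=|y_0-y_i|\ge\rho$. Then $|U-y_i|^2=(D+G)^2+H$, where $G$ is normal with mean $0$ and variance $s^2$, and $H$ is independent of $G$. Convolution with the law of $H$ and the affine map in (\ref{eq:square}) preserve the claim. It therefore suffices to treat $\tau+(D+G)^2$, where $\tau=2pt_1$ and $|\tau|\le sD/2\le D^2/8$.

Let $\varphi$ be the density of $G$, extended to an entire function. Using the principal square root, take the measure with density
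$$\frac{\varphi(\sqrt{v-\tau}-D)}{2\sqrt{v-\tau}}\,\mathbf 1(v\ge D^2/4).$$
For real $\tau$, it is the law of $\tau+(D+G)^2$ restricted to $\{D+G\ge\sqrt{D^2/4-\tau}\}$. The complement of this event has probability at most $\Pr(G\le-D/3)\le e^{-\Lambda^4/18}\le e^{-\Lambda^3}$.

For complex $\tau$, write $\sqrt{v-\tau}=\sqrt v+\zeta$. Then $|\zeta|\le|\tau|/\sqrt v\le s$ and $|\sqrt{v-\tau}|\ge\sqrt{v/2}$. With $g=\sqrt v-D$, we have
$$|\varphi(g+\zeta)|\le(2\pi s^2)^{-1/2}\exp\Big(-\frac{g^2}{4s^2}+\frac12\Big).$$
The density is thus dominated, uniformly in $\tau$, by a function with integral at most $2\sqrt e<4$. This proves the claim.

The claim holds in the same way for the variables $(x_2,z)$. Integrate $h_i(v+v')$ against the product of the two measures, and sum over $i$. This gives a function $\tilde F$ that is holomorphic for $|t_1|,|t_2|<R_0$ and satisfies $|\tilde F|\le16S$. At real points, $|\tilde F-F|\le2Se^{-\Lambda^3}\le1/4$.

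\textit{Step 3: the degree.} Let $R=\xi^{1-\epsilon/2}$. For small $\xi$,
$$R/R_0=100p\Lambda^2\xi^{\epsilon/2}\le\xi^{\epsilon/4}\le1/2.$$
Let $\ell$ be the largest odd integer not exceeding $R/(2\xi)$, and put $k=\lfloor c_0\log\ell\rfloor$. Then $k\ge c_0\epsilon\Lambda/4$ for small $\xi$. Let $P$ be the Taylor polynomial of $\tilde F$ at $0$ of total degree less than $k$. It has real coefficients. Cauchy's estimates for $\zeta\mapsto\tilde F(\zeta t)$ give
$$|\tilde F(t)-P(t)|\le32S\xi^{\epsilon k/4}\qquad\text{if }|t_1|,|t_2|\le R.$$

Suppose that the right side is less than $1/2$. By (\ref{eq:Fsign}), we then have $A(t)P(t)>0$ whenever $\xi<|t_1|,|t_2|\le R$. The polynomial $P(2\xi\sum_js_j,\,2\xi\sum_js_j')$ contradicts Lemma \ref{lem:sh}. Hence
$$S\ge\frac1{64}\,\xi^{-\epsilon k/4}\ge\frac1{64}\exp\big(c_0\epsilon^2\Lambda^2/16\big),$$
which proves the theorem for small $\xi$, with $c=\min\{1,c_0/32\}$.
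\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Audibert and Tsybakov(2007)]{audibert} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \textit{Ann. Statist.}, 35:608--633, 2007.
\bibitem[Beigel et~al.(1995)]{brs} R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. \textit{J. Comput. System Sci.}, 50:191--202, 1995.
\bibitem[Blumer et~al.(1989)]{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \textit{J. ACM}, 36:929--965, 1989.
\bibitem[Eldan and Shamir(2016)]{eldan} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In \textit{COLT}, 2016.
\bibitem[Garc\'ia and Petersen(2025)]{garcia} J. Garc\'ia and P. Petersen. Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628, 2025.
\bibitem[Hu et~al.(2022)]{hu} T. Hu, R. Liu, Z. Shang, and G. Cheng. Minimax optimal deep neural network classifiers under smooth decision boundary. arXiv:2207.01602, 2022.
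\bibitem[Imaizumi and Fukumizu(2019)]{imaizumi} M. Imaizumi and K. Fukumizu. Deep neural networks learn non-smooth functions effectively. In \textit{AISTATS}, 2019.
\bibitem[Kamath et~al.(2020)]{kms} P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \textit{COLT}, 2020.
\bibitem[Kim et~al.(2018)]{kok} Y. Kim, I. Ohn, and D. Kim. Fast convergence rates of deep neural networks for classification. arXiv:1812.03599, 2018. Published in \textit{Neural Networks}, 138:179--197, 2021. We follow the numbering of the 2018 version.
\bibitem[Kinn and Petersen(2026)]{kinn} C. Kinn and P. Petersen. Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks. arXiv:2607.01266, 2026.
\bibitem[Klivans et~al.(2004)]{kos} A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. \textit{J. Comput. System Sci.}, 68:808--840, 2004.
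\bibitem[Klivans and Servedio(2008)]{ks} A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. \textit{J. Comput. System Sci.}, 74:35--48, 2008.
\bibitem[Mammen and Tsybakov(1999)]{mammen} E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. \textit{Ann. Statist.}, 27:1808--1829, 1999.
\bibitem[Meyer(2023)]{meyer} J. T. Meyer. Optimal convergence rates of deep neural networks in a classification setting. \textit{Electron. J. Stat.}, 17, 2023.
\bibitem[Mhaskar(1996)]{mhaskar} H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \textit{Neural Comput.}, 8:164--177, 1996.
\bibitem[Minsky and Papert(1969)]{mp} M. Minsky and S. Papert. \textit{Perceptrons}. MIT Press, 1969.
\bibitem[Newman(1964)]{newman} D. J. Newman. Rational approximation to $|x|$. \textit{Michigan Math. J.}, 11:11--14, 1964.
\bibitem[Petersen and Voigtlaender(2018)]{pv} P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \textit{Neural Networks}, 108:296--330, 2018.
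\bibitem[Petrushev(1998)]{petrushev} P. P. Petrushev. Approximation by ridge functions and neural networks. \textit{SIAM J. Math. Anal.}, 30:155--189, 1998.
\bibitem[Safran(2026)]{safran} I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem[Safran et~al.(2024)]{srv} I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. arXiv:2402.07248, 2024.
\bibitem[Sherstov(2013)]{sherstov} A. A. Sherstov. The intersection of two halfspaces has high threshold degree. \textit{SIAM J. Comput.}, 42:2329--2374, 2013.
\bibitem[Steinwart and Christmann(2008)]{sc} I. Steinwart and A. Christmann. \textit{Support Vector Machines}. Springer, 2008.
\bibitem[Tsybakov(2004)]{tsybakov} A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. \textit{Ann. Statist.}, 32:135--166, 2004.
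\bibitem[Tsybakov and van~de Geer(2005)]{tvdg} A. B. Tsybakov and S. A. van de Geer. Square root penalty: Adaptation to the margin in classification and in edge estimation. \textit{Ann. Statist.}, 33:1203--1224, 2005.
\bibitem[Zhang et~al.(2024)]{zsz24} Z. Zhang, L. Shi, and D.-X. Zhou. Classification with deep neural networks and logistic loss. \textit{J. Mach. Learn. Res.}, 25, 2024.
\bibitem[Zhang et~al.(2025)]{zsz25} Z. Zhang, L. Shi, and D.-X. Zhou. Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899, 2025.
\end{thebibliography}

\end{document}
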